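# Exact Convergence Rates of High-Gain Self-Tuning RISE Control for Followers of a Periodic Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**—In neural network (NN) formation control with a robust integral of the sign of the error (RISE), the signum gain can be tuned by integrating the norm of a filtered error. This paper determines where that gain goes and how fast the errors vanish. We consider nonlinear second-order followers with diagonal input matrices, a periodic leader and disturbance, and an ideal input whose slope has nondegenerate highest peaks. The linear gain is large, and the NN output layer starts at zero and learns slowly. For a follower that listens only to the leader, and every initial state in a given ball, the signum gain creeps up to the least value compatible with exact tracking. The gain deficit and the envelopes of the position, velocity and input errors have the exact orders $t^{-3/4}$, $t^{-7/4}$, $t^{-3/2}$ and $t^{-7/8}$. If the $q$th power of the norm is integrated instead, with $0<q\le1$, convergence is exponential if and only if $q\le3/7$. With $q=3/7$ and successively chosen gains, a whole formation on an acyclic directed graph converges exponentially.

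**Index Terms**—Adiabatic invariants, convergence rate, formation control, RISE feedback, self-tuning gains.

## I. INTRODUCTION

Followers in a formation must track a leader despite unknown dynamics and disturbances. RISE feedback [2] achieves exact tracking with a continuous input, and it can be combined with a multilayer NN [3]. Its standard analysis requires the signum gain to exceed a bound on an unknown signal plus a multiple of a bound on that signal's derivative. Under conditions of this kind, convergence is exponential for a single plant [4], for undirected networks [5], and under output feedback [6].

Self-tuning gains remove the need to know these bounds [7], [8]. Aryankia and Selmic [1] combine a three-layer NN with the law

$$\kappa(t)=\|\zeta(t)\|_1-\|\zeta(0)\|_1+k_2\int_0^t\|\zeta\|_1\,ds,\tag{1}$$

where $\zeta$ is a filtered formation error. These works state asymptotic convergence, and exponential stability of adaptive RISE is described as generally open in [5, footnote 2]. We ask: *does the gain (1) ever become large enough for exponential convergence, and if not, what is the true rate?*

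Related questions have been studied for other systems. Certain adaptive stabilizers of linear plants generically have exponentially stable limit systems [9], while other feedback laws tune a parameter to the edge of instability [10]. Small sliding mode gains can also be sought through the equivalent control [11]. Our main tool, the adiabatic invariance of an oscillator's action, is classical [12]. Here it must be estimated near a point where the restoring force vanishes, uniformly in the damping.

The contributions, under the hypotheses listed in the abstract, are the following.

1. For a follower that listens only to the leader, (1) tends to the critical gain and never gains a margin. We find the exact decay orders of the gain deficit and of the tracking errors. Exponential convergence also fails for quasi-periodic signals.
2. We embed (1) in a family of laws that integrate $\|\zeta\|_1^q$, and show that $q=3/7$ is the exact boundary between algebraic and exponential convergence.
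3. At $q=3/7$, every follower of an acyclic formation converges exponentially while its signum gain tends to the critical value. This answers the question in [5] for the class considered here.

We know of no earlier exact rate for a self-tuning RISE gain. The stability theorem of [1] is not used.

Section II gives the model, and Section III the controller and proofs. Section IV works out an example, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $x^\pm=\max\{\pm x,0\}$. The componentwise set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}(0)=[-1,1]$. Differential relations hold almost everywhere.

Positive constants $c,C$, their indexed versions, and the constants in $O(\cdot)$ are *uniform*. They may depend on the fixed data, but not on the solution or on the parameters $k,\alpha,\delta,\tau$ introduced below. Constants in $O_k$, $\lesssim$, $\gtrsim$ and $\asymp$ may also depend on $k$.

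### B. Graph Theory

Follower $i\in\{1,\dots,N\}$ listens to follower $j$ with weight $a_{ij}\ge0$ and to the leader with weight $b_i\ge0$. We assume $h_i=b_i+\sum_ja_{ij}>0$. The graph is *acyclic* if the followers can be numbered so that $a_{ij}=0$ for $j\ge i$. Follower 1 then listens only to the leader.

### C. Problem Formulation

The followers obey

$$\dot p_i=v_i,\qquad \dot v_i=f_i(p_i,v_i)+g_i(p_i,v_i)u_i+w_i(t),\qquad p_i\in\mathbb R^n.\tag{2}$$

Let $p_l$ be the leader's position, $d_i$ the desired offset, and $\tilde p_i=p_i-p_l-d_i$. The errors of [1] are

$$e_i=h_i(\tilde p_i-\xi_i),\qquad \zeta_i=\dot e_i+k_1e_i,\qquad \xi_i=h_i^{-1}\sum_ja_{ij}\tilde p_j,\tag{3}$$

with $k_1>0$. The *ideal input* and its largest slope are

$$u_i^*=g_i^{-1}(\ddot p_l-f_i-w_i)\big|_{(p_l+d_i,\dot p_l)},\qquad \kappa_i^0=\sup_t\|\dot u_i^*(t)\|_\infty.\tag{4}$$

Neither is available to the controller. Until Theorem 2 we study one follower and drop its index.

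**Assumption 1.** The functions $f,g$ are smooth, and $g$ is diagonal with positive diagonal entries. The pair $(p_l,w)$ is quasi-periodic, that is, a smooth function on a torus evaluated along a linear flow. In the *periodic case* it has a period $T$.

**Assumption 2.** For some $c_*\in(0,\kappa^0/2)$, every component $\varphi$ of $\dot u^*$ satisfies $\frac{d^2}{dt^2}|\varphi|\le-c_*$ wherever $|\varphi|\ge\kappa^0-c_*$.

In the periodic case, this says that the highest peaks have nonzero second derivative.

**Assumption 3.** For fixed $K_0,\lambda>0$, the function $\ddot\xi$ is $K_0$-Lipschitz, and $\nu:=\|\xi\|+\|\dot\xi\|+\|\ddot\xi\|\le K_0\exp(-\lambda t)$.

A follower that listens only to the leader has $\xi=0$. All constants will depend on $\xi$ only through $K_0$ and $\lambda$.

### D. Neural Networks

We use the network of [1], $\hat N=\hat W^T\sigma_1(\hat Z^T\sigma_2(\hat V^T\mathcal X))$. Its layers are logistic, with bias entries and any fixed widths. Its input is $\mathcal X=(1,p,v,\zeta,\|\hat V\|,\|\hat Z\|,\|\hat W\|,\kappa)$, and its tuning laws are

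$$\begin{aligned}
\dot{\hat W}&=\alpha\big(k_2(\hat\sigma_1-\hat\sigma_1'\hat Z^T\hat\sigma_2-\hat\sigma_1'\hat Z^T\hat\sigma_2'\hat V^T\mathcal X)\zeta^T-\|\zeta\|_1\hat W\big),\\
\dot{\hat Z}&=\beta\big(k_2(\hat\sigma_2-\hat\sigma_2'\hat V^T\mathcal X)\zeta^T\hat W^T\hat\sigma_1'-\|\zeta\|_1\hat Z\big),\\
\dot{\hat V}&=\gamma\big(k_2\mathcal X\zeta^T\hat W^T\hat\sigma_1'\hat Z^T\hat\sigma_2'-\|\zeta\|_1\hat V\big).
\end{aligned}\tag{5}$$

Here $\hat\sigma_j$ and $\hat\sigma_j'$ are the current activations and their Jacobians. We take $\hat W(0)=0$. The data $\hat Z(0)$, $\hat V(0)$ and $k_2,\beta,\gamma>0$ are arbitrary but fixed. The rate $\alpha\ge0$ will be small.

## III. CONTROLLER DESIGN

### A. RISE Feedback

Fix $0<q\le1$ and put $r=\dot\zeta+k_2\zeta$. The controller is

$$\dot u=-kr-\hat N-\kappa\varsigma,\qquad \varsigma\in\operatorname{Sgn}(\zeta),\qquad u(0)=0,\tag{6}$$

$$\kappa=\|\zeta\|_1+\mu,\qquad \mu(t)=-\|\zeta(0)\|_1^q+qk_2\int_0^t\|\zeta\|_1^q\,ds.\tag{7}$$

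In integrated form it needs no acceleration measurement. For $q=1$ it is the controller of [1], with $k=k_3+k_4$. Solutions of this inclusion exist and can be continued while they are bounded [13]. We consider all maximal solutions with $\|(p(0),v(0))\|\le R_0$, where $R_0$ is fixed.

Let $\hat N_s(t)$ be the NN output with the weights frozen at time $s$ and with $(p,v,\zeta,\kappa)=(p_l(t)+d,\dot p_l(t),0,\mu(s))$. Define the *mismatch*, the *critical gain* and the *deficit* by

$$\Phi_s(t)=-\dot u^*(t)-\hat N_s(t),\qquad \kappa^*(s)=\sup_t\|\Phi_s(t)\|_\infty,\qquad \varepsilon(s)=\kappa^*(s)-\mu(s).\tag{8}$$

Exact tracking from time $s$ onward would require $\Phi_s=\mu\varsigma$. Hence no nonnegative gain below $\kappa^*$ permits it.

Let $[0,\bar t)$ be the maximal interval on which the solution exists and $\mu<\kappa^0+3$. All lemmas concern this interval, with $\alpha$ small and $k$ large.

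**Lemma 1.** The signals $p,v,\dot v,u$ and the weights are $O(1)$. Moreover, $\ddot\zeta=O(k)$ and

$$\|\Phi_{s'}-\Phi_s\|_{C^2}\le C\alpha|\mu(s')-\mu(s)|.\tag{9}$$

With $t_*=k^{q/2}$, one has $t_*<\bar t$ and $\mu(t_*)=O(k^{-q/2})$. For $t\ge t_*$, the signals $e,\zeta,\dot\zeta,\nu$ are $O(1/k)$.

*Proof:* Work first on an interval where $\|r\|\le\|r(0)\|+1$ and $\|\hat W\|\le1$. There $\zeta,e,p,v,\dot v,u,\mu$ are $O(1)$. Since $q\le1$, this gives $\|\zeta\|\le C\dot\mu$.

For the logistic function, $s\sigma'(s)$ is bounded. Thus (5) gives, in turn,

$$\tfrac d{dt}\|\hat Z\|\le C\dot\mu,\qquad \tfrac d{dt}\|\hat V\|\le C(1+\|\hat V\|)\dot\mu,\qquad \|\dot{\hat W}\|\le C\alpha\dot\mu.$$

Hence $\hat Z,\hat V$ are bounded and have derivatives $O(\dot\mu)$, while $\hat W=O(\alpha)$. This proves (9).

Put $G=hg(p,v)$. Differentiating (2) and using (6) gives $\dot r=-kGr+O(1)$. Therefore $\|r\|\le\|r(0)\|\exp(-ckt)+C/k$. Both provisional bounds are strict, so they persist on $[0,\bar t)$.

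Finally, $\zeta(t)=\zeta(0)\exp(-k_2t)+O(1/k)$. Subadditivity of $x\mapsto x^q$ yields

$$\mu(t)=-\|\zeta(0)\|_1^q\exp(-qk_2t)+O(tk^{-q}).$$

Together with $\dot e=\zeta-k_1e$, these estimates give the remaining claims. ∎

Since $\Phi_0=-\dot u^*$, we have $\|\Phi_s+\dot u^*\|_{C^2}=O(\alpha)$. For $s\le s'$, (9) also gives

$$\tfrac12\big(\mu(s')-\mu(s)\big)\le\varepsilon(s)-\varepsilon(s')\le\tfrac32\big(\mu(s')-\mu(s)\big).\tag{10}$$

Define $y=G^{-1}(\dot\zeta+h\ddot\xi)$ and $z=y+k\zeta$. By (2) and (3),

$$y-u=g^{-1}(f+w-\ddot p_l+k_1\dot e/h)=-u^*+O(\|e\|+\|\zeta\|+\nu).\tag{11}$$

The middle expression is a smooth function of $(t,e,\zeta,\xi,\dot\xi)$. Differentiating it and using (6) gives the error system

$$\dot\zeta=Gy-h\ddot\xi,\qquad \dot z=\Phi_t(t)-\mu\varsigma-kk_2\zeta+O(\|e\|+\|\zeta\|+\|y\|+\nu).\tag{12}$$

We next divide time into cells whose ends avoid the peaks. Choose $\ell>0$ with $4\ell\sup\|\ddot u^*\|_\infty\le c_*$, and with $4\ell\le T$ in the periodic case. Choose $c'\in(0,c_*/2)$ with $n\sqrt{8c'/c_*}<\ell$.

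On an interval of length at most $2\ell$, each component $\varphi$ of $\dot u^*$ satisfies either $|\varphi|\le\kappa^0-c_*/2$ throughout or $|\varphi|\ge\kappa^0-c_*$ throughout. In the second case, concavity shows that $\{|\varphi|>\kappa^0-c'\}$ has length at most $\sqrt{8c'/c_*}$. Hence there are times $t_j$, $j\in\mathbb Z$, with

$$\ell\le t_{j+1}-t_j\le2\ell,\qquad \|\dot u^*(t_j)\|_\infty\le\kappa^0-c'.$$

We call $[t_j,t_{j+1}]$ *cell $j$*. Since $\dot u^*$ is Lipschitz, some $c_1\in(0,\kappa^0/4]$ satisfies

$$\int_s^{t_j}(\kappa^0-\|\dot u^*\|_\infty)\,dt\ge4c_1(t_j-s)\qquad(s\le t_j).\tag{13}$$

**Lemma 2.**

(a) If $\bar t=\infty$, then $e,\zeta,y,z\to0$.

(b) For $0<\epsilon\le\kappa^0/2$, the deficit falls to $\epsilon$ before $\bar t$, within a time that depends on $k$ and $\epsilon$ but not on the solution.

(c) If $\varepsilon(t_j)\le c_1$, then $t_j\ge2t_*$ and $z(t_j)=O(1/k)$.

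*Proof:* (a) The function $\|\zeta\|^q$ is integrable, and $\dot\zeta,\ddot\zeta$ are bounded. Barbalat's lemma gives $\zeta\to0$ and then $\dot\zeta\to0$. The rest follows from (3) and the definitions of $y,z$.

(b) While $\varepsilon>0$ we have $\mu<\kappa^0+1$, so $\bar t$ is not reached. Suppose $\varepsilon>\epsilon$ on $[0,t']$. After $t_*$, we then have $|\mu|\le\kappa^*-\epsilon$.

The function $\mu$ is monotone and uniformly bounded. If $t'$ is large enough, $[t'/2,t']$ therefore contains an interval of any prescribed length on which $\mu$ increases by less than any prescribed amount. Let $s$ be its left end. By the bounds on $\dot\zeta$ and $\ddot\zeta$, the signals $\zeta,\dot\zeta,e,z,\nu$ and $\Phi_t-\Phi_s$ are as small as we wish on its second half.

The functions $\Phi_s$ are uniformly Lipschitz on the torus, and a linear flow is minimal on its orbit closure. So this second half contains an interval of length $c\epsilon$ on which one component of $\Phi_s$ exceeds $|\mu|+\epsilon/2$ in modulus. By (12), $z$ changes there by at least $c\epsilon^2$, a contradiction.

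(c) After $t_*$ we have $\dot\mu=O(k^{-q})$, and $\varepsilon(t_*)\ge\kappa^0/2$. Thus $t_j-t_*\ge ck^q\ge t_*$. On $[t_j-t_*,t_j]$ we have $\varepsilon\le c_1+O(k^{-q/2})$, $z=O(1)$ and $\|y\|\le C_1/k$.

Whenever a component satisfies $|z_\iota|>C_1/k$, the component $\zeta_\iota$ has the sign of $z_\iota$. Then (12) gives

$$\tfrac d{dt}|z_\iota|\le\|\dot u^*\|_\infty-\kappa^0+3c_1.$$

By (13), the integral of the right side over $[s,t_j]$ is at most $-c_1(t_j-s)$. Hence $|z_\iota|$ cannot exceed $C_1/k$ throughout the interval. Integrating from the last time at which $|z_\iota|\le C_1/k$ proves the claim. ∎

### B. Passage Through a Peak

**Remark 1.** The following heuristic explains the exponents. A deficit $\tau^2$ lets the mismatch overpower the signum term for a time of order $\tau$. This launches an oscillation with $\zeta\sim\tau^4$ and $\dot\zeta\sim\tau^3$, whose action is of order $\tau^7$. The action is nearly conserved while the restoring force grows back to order one, so the amplitude becomes $\tau^{14/3}$. This ringing adds $\tau^{14q/3}$ to the gain. The addition is comparable to the deficit exactly when $q=3/7$.

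Let $\delta$ be small, $k\ge\delta^{-5}$ and $0<\tau\le\delta^5$. Put $Q=\|y\|^2+\|z\|^2+\|e\|$. We say that $H_j(\tau)$ holds if

$$\varepsilon(t_j)\le\tau^2,\qquad Q(t_j)+\|\zeta(t_j)\|\le\tau^{14/3},\qquad hkK_0\exp(-\lambda t_j)\le\tau^7.\tag{14}$$

Assume $H_j(\tau)$, and work on an initial part $[t_j,t']$ of cell $j$ on which

$$Q\le\delta^{-1}\tau^{14/3}.\tag{15}$$

Fix one component $x$ of $\zeta$. In scalar formulas, $y,z,G,\varsigma$ denote the corresponding components. Let $\phi$ and $\eta$ be the corresponding components of $\Phi_{t_j}(t)$ and $\Phi_t(t)-\Phi_{t_j}(t)$. Since $k\zeta=z-y$, (12) becomes

$$\begin{gathered}
\dot x=Gy+R_1,\qquad \dot z=\phi+\eta-\mu\varsigma+R_2,\qquad z=y+kx,\\
k|R_1|\le\tau^7,\qquad |R_2|\le C\delta^{-1/2}\tau^{7/3}\le\tau^2.
\end{gathered}\tag{16}$$

Here $c\le G\le C$, $\dot G=O(1)$ and $\mu\ge\kappa^0/2$. Set

$$\bar\kappa=\max\{\kappa^*(t_j),\mu(t_j)\},\qquad A_\pm=\bar\kappa\mp\phi,\qquad A=A_+A_-,$$

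$$\omega=\bar\kappa-\mu(t_j)+\tfrac32\big(\mu(t')-\mu(t_j)\big).$$

By (9), $|\dot\eta|\le C\alpha(\dot\mu+\mu-\mu(t_j))$. Thus $\omega$ bounds both $|\mu-\bar\kappa|+|\eta|$ and $\int_{t_j}^{t'}(\dot\mu+|\dot\eta|)$.

By construction, $A\ge c$ at both ends of the cell. Either $A\ge c$ on the whole cell, or $|\phi|$ is positive and uniformly concave there. In the latter case we may assume $\phi>0$ by symmetry. In both cases, let $t_p$ maximize $|\phi|$ on the cell. Then

$$A\ge c(t-t_p)^2,\qquad A\le CA_\pm,\qquad |\dot\phi|\le C\sqrt A.\tag{17}$$

The last bound follows by applying to $A_\pm$ the inequality $\dot\psi^2\le2\psi\sup|\ddot\psi|$, valid for nonnegative $C^2$ functions on $\mathbb R$.

Define

$$U=\mu|x|-(\phi+\eta)x,\qquad E=\tfrac G4(y^2+z^2)+U,\qquad D=\tfrac{kG}2(U+Gy^2).$$

The potential $U$ corresponds to the state-dependent part of the P-function in [4]. Differentiation along (16) gives

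$$\dot E=-D-\dot\phi x+R_3,\tag{18}$$

$$\tfrac d{dt}(xz)=2E-3U-\tfrac G2k^2x^2+zR_1+xR_2,\tag{19}$$

where

$$|R_3|\le C\big(y^2+z^2+(|y|+|z|)|R_2|+\tau^7\big)+(\dot\mu+|\dot\eta|)|x|.$$

The normalized adiabatic invariant is $J=\tau^{-14/3}A^{-2/3}E$.

**Lemma 3.** There are $c_0\in(0,1)$ and $C_0>1$ with the following property. Suppose $L\ge1$, $\omega\le c_0L\tau^2$, and

$$A\ge L\tau^2,\qquad \delta\le J\le\min\{\delta^{-1},c_0L^{7/3}\}$$

on $[s,t]\subset[t_j,t']$. Then

$$C_0^{-1}\exp\big(-C_0k(t-s)\big)\le\frac{J(t)}{J(s)}\le C_0\exp\big(-(t-s)/\delta^3\big).\tag{20}$$

*Proof:* Put $\theta=\sqrt E\,A^{-3/2}=J^{1/2}(\tau^2/A)^{7/6}$. The hypotheses give

$$\theta\le\sqrt{c_0}\,\frac{L\tau^2}A\le\sqrt{c_0},\qquad \frac{\sqrt E}A\le\delta^4,\qquad E\ge\tau^7,\qquad |R_2|\le C\delta^{-1}A^{-1/3}\sqrt E.$$

At almost every zero of $x$ we have $\dot x=0$, which would force $E=O(\tau^{14})$. So $x\ne0$ and $\varsigma=\pm1$ almost everywhere.

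Since $U=(A_\varsigma+O(\omega))|x|$, a small $c_0$ ensures $|x|\le CU/A$. Consequently,

$$k^2x^2\le k|x|(|y|+|z|)\le CD\sqrt E/A.\tag{21}$$

Together with $E\le C(U+y^2+k^2x^2)$, this gives

$$c\delta^{-4}\le D/E\le Ck.\tag{22}$$

Let $\chi=\dot A_\varsigma/(3A_\varsigma)$ and $\mathcal V=E+\chi xz$. The function $\mathcal V$ is absolutely continuous, because $\chi x$ is a combination of $x^+$ and $x^-$ with smooth coefficients. By (17), each branch satisfies $\chi=O(A^{-1/2})$ and $\dot\chi=O(A^{-1})$. Hence $\mathcal V=(1+O(\theta))E$.

We have $-\dot\phi x=3\chi U+O(\omega|\chi x|)$. The terms $3\chi U$ from (18) and (19) therefore cancel:

$$\dot{\mathcal V}=-D+2\chi E-\tfrac G2\chi k^2x^2+\dot\chi xz+\chi(zR_1+xR_2)+O(\omega|\chi x|)+R_3.$$

By (21), the third term is $O(\theta D)$. The terms $2\chi(E-\mathcal V)$, $\dot\chi xz$, $\chi xR_2$ and $\omega\chi x$ are $O(L\tau^2A^{-3/2}E)$. Also $\chi zR_1=O(E)$. Thus

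$$\frac{\dot{\mathcal V}}{\mathcal V}=-(1+O(\theta))\frac DE+2\chi+O(\Lambda),\qquad \Lambda=\frac1{\delta A^{1/3}}+\frac{L\tau^2}{A^{3/2}}+\frac{\dot\mu+|\dot\eta|}A.$$

To integrate $\chi$, use the identity

$$3\chi=\frac{\dot A}A+\frac{\dot\phi}A(\phi-\bar\kappa\varsigma).$$

By (16), $\phi-\bar\kappa\varsigma=\dot z+O(A)$. By (17), both $z\dot\phi/A$ and $z\frac d{dt}(\dot\phi/A)$ are $O(1)$. So the function

$$\Theta=\log(\tau^{-14/3}\mathcal V)-\tfrac23\log A-\tfrac23z\dot\phi/A$$

satisfies $\Theta=\log J+O(1)$ and $\dot\Theta=-(1+O(\theta))D/E+O(\Lambda)$.

Finally, $A\ge\max\{L\tau^2,c(t-t_p)^2\}$ and the bound on $\omega$ give

$$\int_s^t\Lambda\le C+C\delta^{-1}(t-s)^{1/3}\le C+C\delta^{-3}(t-s).$$

For small $c_0$ and $\delta$, integrating $\dot\Theta$ and using (22) proves (20). ∎

**Lemma 4.** Put $c_2=c_0\kappa^0/6$. Suppose $H_j(\tau)$ holds, $t'\le t_{j+1}$, and

$$\mu(t')-\mu(t_j)\le2\tau^2+c_2\,\varepsilon(t_j)^-.\tag{23}$$

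Then, without assuming (15), the following hold on $[t_j,t']$:

$$Q\le C\tau^{14/3},\qquad \|\zeta\|\le C\tau^4,\qquad \mu(t')-\mu(t_j)\le C\delta^q\tau^{14q/3}.\tag{24}$$

In each component,

$$\tilde E:=\tfrac G4(y^2+z^2)+(\bar\kappa+\tau^2)|x|-\phi x\le C\tau^{14/3}(A+\tau^2)^{2/3}.\tag{25}$$

If $t'=t_{j+1}$, the last two conditions of $H_{j+1}(\rho\tau)$ hold for a uniform $\rho<1$.

*Proof:* The bound on $Q$ in (24) strictly improves (15). By continuity we may therefore assume (15). All estimates below stop at $t'$.

Let $\underline A$ be the minimum of $A$ on the cell. Since $\underline A\ge\bar\kappa\,\varepsilon(t_j)^-$, (23) gives $\omega\le4\tau^2+c_0\underline A/2$. Thus $\omega\le c_0L\tau^2$ whenever $L\ge\max\{8/c_0,\underline A/\tau^2\}$.

For such $L$, suppose $J(s)\le K$, where $K\ge1$ and $C_0K<\min\{\delta^{-1},c_0L^{7/3}\}$. As long as $A\ge L\tau^2$, we have

$$J(t)\le C_0\max\big\{K\exp(-(t-s)/\delta^3),\ \delta\big\}.\tag{26}$$

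To see this, apply Lemma 3 from the last time at which $J\le\delta$, or from $s$ if there is no such time. The resulting bound keeps $J$ strictly below the upper limit in that lemma.

*Approach to the peak.* By (14), $J(t_j)\le K_1$ for a uniform $K_1\ge1$. Choose $L_1\ge8/c_0$ with $C_0K_1<c_0L_1^{7/3}$. If $\underline A\ge L_1\tau^2$, then (26) with $L=\underline A/\tau^2$ covers the whole cell. Otherwise $\phi$ is concave and $\omega=O(\tau^2)$. In that case (26) holds until the first time $s_1$ at which $A=L_1\tau^2$.

*Crossing the peak.* Let $L_2>L_1$, and let $s_2>t_p$ satisfy $A(s_2)=L_2\tau^2$. Apply (18) with $(\mu,\eta)$ replaced by $(\bar\kappa+\tau^2,0)$, placing the difference, which is $O(\tau^2)$, in $R_2$. The corresponding $D$ is nonnegative. Hence $Y=(\tilde E+\tau^6)^{1/2}$ satisfies

$$\dot Y\le\frac12\left(\frac{(\dot A_+)^+}{A_++\tau^2}+C\right)Y+C\tau^2,\qquad Y(s_1)\le C\tau^3.$$

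On $[s_1,s_2]$ the integrating factor is at most $C\sqrt{L_2}$, and $s_2-s_1\le C\sqrt{L_2}\,\tau$. So $Y\le CL_2\tau^3$ and $J(s_2)\le K_2:=CL_2^{4/3}$, with $C$ independent of $L_2$.

*Departure.* Fix $L_2$ so large that $C_0K_2<c_0L_2^{7/3}$. For small $\delta$, (26) then applies from $s_2$ onward, and $t_{j+1}-s_2\ge c$.

These estimates prove (25), and with it the bounds on $y,z,\zeta$. The crossing contributes $O(\tau^5)$ to $\int|x|$. Elsewhere, $|x|\le C\tau^{14/3}J|t-t_p|^{-2/3}$. Using (26) and splitting the integral at $|t-t_p|=\delta^3$, we obtain

$$\int_{t_j}^{t'}\|\zeta\|\,dt\le C\delta\tau^{14/3}.$$

Hölder's inequality now bounds the increment of $\mu$, and $\dot e=\zeta-k_1e$ bounds $e$.

At $t_{j+1}$, (26) gives $J\le C\delta$. Hence $Q+\|\zeta\|\le(\exp(-k_1\ell)+C\delta)\tau^{14/3}$ there. For small $\delta$, it suffices to take $\rho<1$ with $\rho^{14/3}>\exp(-k_1\ell)$ and $\rho^7\ge\exp(-\lambda\ell)$. ∎

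The next lemma shows that these orders are attained.

**Lemma 5.** There are $c_3\in(0,1/6]$ and $\tau_1(k)>0$ with the following property. Suppose $H_j(\tau)$ holds with $\tau\le\tau_1(k)$, and

$$\max_{\text{cell }j}\|\Phi_{t_j}\|_\infty\ge\mu(t_j)+\tfrac12\tau^2,\qquad \mu(t_{j+1})-\mu(t_j)\le c_3\tau^2.$$

Then, with maxima taken over the cell,

$$\begin{gathered}
\max\|e\|\gtrsim\tau^{14/3},\qquad \max\|\zeta\|\gtrsim\tau^4,\qquad \max\|y\|\gtrsim\tau^{7/3},\\
\mu(t_{j+1})-\mu(t_j)\gtrsim\tau^{14q/3}.
\end{gathered}\tag{27}$$

*Proof:* Lemma 4 applies. Take the component that attains the maximum. Then $\phi$ is positive and concave, $A(t_p)=O(\tau^2)$, and $t_p$ is at distance at least $c$ from the ends of the cell. Below, $o(\cdot)$ refers to $\tau\to0$ with $k$ and $\delta$ fixed.

*Step 1: The peak produces a kick.* Let $[s_-,s_+]$ be the part of the cell where $\phi\ge\mu(t_j)$. Its length is $O(\tau)$. By (16),

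$$\dot z\ge\phi-\mu(t_j)-2c_3\tau^2.$$

For small $c_3$, this gives $\dot z\ge\tau^2/4$ on $|t-t_p|\le c\tau$, and

$$z(s_+)-z(s_-)\ge c\tau^3.\tag{28}$$

In particular, $|z|\ge c\tau^3$ on some interval of length $c\tau$. Since $\dot x=Gz+O(k\tau^4)$, we get $\max|x|\ge c\tau^4$.

*Step 2: There is ringing on at least one side.* Choose a uniform $L\ge8/c_0$ such that $A<L\tau^2$ on $[s_-,s_+]$ and $J\le c_0L^{7/3}$ wherever $A\ge L\tau^2$. This is possible by (25). Let $s'_-<s'_+$ be the two times at which $A=L\tau^2$.

Between these times $\tilde E=O(\tau^6)$. Hence

$$\int_{s'_-}^{s'_+}\big(|D|+|\dot\phi|x^-+|R_3|\big)\,dt\le(Cc_3+o(1))\tau^6.$$

The remaining term in (18) is $-\dot\phi x^+$. It is nonpositive before $t_p$ and nonnegative after it. Also $U(s_\pm)\ge-Cc_3\tau^6$. Therefore

$$E(s'_\pm)\ge c\,z(s_\pm)^2-(Cc_3+o(1))\tau^6.$$

By (28), a small $c_3$ ensures $J\ge c$ at one of the times $s'_\pm$.

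Consider the interval of length $1/k$ adjoining that time on the side away from $t_p$. For small $\delta$, (20) prevents $J$ from falling to $\delta$ there, and gives $c\le J\le C$. Let $I$ be the farther half of this interval, and put $E_0=k^{-4/3}\tau^{14/3}$. On $I$,

$$ck^{-2}\le A\le Ck^{-2},\qquad cE_0\le E\le CE_0,\qquad |x|\le Ck^2E_0.$$

*Step 3: The ringing has nonzero mean.* Integrating (19) gives

$$\int_IU=\tfrac23\int_IE+O_k(\tau^7).\tag{29}$$

Thus $\max_I(y^2+z^2)\ge cE_0$. As $z-y=O_k(\tau^{14/3})$, the bound on $y$ follows.

Next, (16) gives

$$2\mu\mathbf 1_{\{x<0\}}\le\mu(1-\varsigma)=\dot z+A_++O(\tau^2).$$

So $\{x<0\}\cap I$ has measure at most $Ck^{-2}|I|$ for small $\tau$. On $I$ we have $\bar\kappa x\ge U$ when $x\ge0$, and $\bar\kappa x\ge-U$ when $x<0$. By (29),

$$\bar\kappa\int_Ix\ge\int_IU-2\int_{I\cap\{x<0\}}U\ge(c-Ck^{-2})E_0|I|\gtrsim\tau^{14/3}.$$

Since $\zeta=\dot e+k_1e$, this proves the bound on $e$. Finally,

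$$\int_I|x|^q\ge\big(\max_I|x|\big)^{q-1}\int_I|x|\gtrsim\tau^{14q/3}.\qquad ∎$$

### C. Stability Analysis

In the periodic case, write $\langle x\rangle_t=\max_{[t,t+2T]}\|x\|$ for the envelope of a signal $x$.

**Theorem 1.** Let Assumptions 1–3 hold, and fix $0<q\le1$ and $R_0$. There are $\alpha_0,k_0>0$ such that the following holds for $0\le\alpha\le\alpha_0$ and $k\ge k_0$. Every solution of (2), (5)–(7) with $\|(p(0),v(0))\|\le R_0$ exists and is bounded on $[0,\infty)$, and $e,\dot e,u-u^*\to0$. Moreover:

(i) If $q\ge3/7$, then $\varepsilon(t)>0$ for all $t$, and $\varepsilon(t)\to0$. In particular, $\kappa-\kappa^*\to0$.

(ii) If $q>3/7$, put $m=3/(7q-3)$. For large $t$ one has $\int_t^\infty\|\zeta\|^q\gtrsim t^{-m}$, so convergence is not exponential. In the periodic case,

$$\varepsilon(t)\asymp t^{-m},\qquad \langle e\rangle_t\asymp t^{-7m/3},\qquad \langle\dot e\rangle_t\asymp t^{-2m},\qquad \langle u-u^*\rangle_t\asymp t^{-7m/6}.\tag{30}$$

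The law (1) corresponds to $m=3/4$.

(iii) If $q\le3/7$, then in the periodic case $e,\dot e,u-u^*$ decay exponentially. For $q=3/7$, so does $\varepsilon$, and the constants are independent of the solution.

*Proof:* Increase $\rho$ so that $2(1-\rho^2)\le c_3$. Fix a small $\delta$, then a small $\tau_0\le\min\{\delta^5,\sqrt{c_1}\}$, and then take $k$ large.

By Lemmas 1 and 2(c), the last two conditions of $H_j(\tau_0/2)$ hold whenever $\varepsilon(t_j)\le\tau_0^2$. After $t_*$, the deficit changes by $O(k^{-q})$ per cell. By Lemma 2(b), a first such index $j_0$ therefore exists, and $\varepsilon(t_{j_0})\ge\tau_0^2/4$.

In the periodic case put $P=\lceil T/\ell\rceil$. We use the following observation twice. Suppose $\tau\le\tau_1(k)$, $H_i(\tau)$ holds for $j\le i<j+P$, and

$$\varepsilon(t_j)\ge\tfrac34\tau^2,\qquad \mu(t_{j+P})-\mu(t_j)\le c_3\tau^2.\tag{31}$$

Some cell $i$ in this range contains a maximizer of $\|\Phi_{t_j}\|_\infty$ lying in $[t_j,t_j+T]$. At that point, (9) gives $\|\Phi_{t_i}\|_\infty-\mu(t_i)\ge(\frac34-\frac32c_3)\tau^2\ge\tau^2/2$. So (27) holds on that cell.

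*Case $q\ge3/7$.* Write $\varepsilon_j=\varepsilon(t_j)$. We show by induction that $\varepsilon_j>0$ and that $H_j(\sqrt{\varepsilon_j})$ holds for all $j\ge j_0$.

While (23) holds with $\tau^2=\varepsilon_j$, (24) bounds the increment of $\mu$ by $C\delta^q\varepsilon_j^{7q/3}\le C\delta^q\varepsilon_j$. Thus (23) stays strict throughout the cell. By (10),

$$\varepsilon_j-\varepsilon_{j+1}\le C\delta^q\varepsilon_j^{7q/3}\le(1-\rho^2)\varepsilon_j.\tag{32}$$

The last assertion of Lemma 4 completes the induction. Hence $\varepsilon>0$ throughout, and $\bar t=\infty$. Lemma 2 and (11) give convergence and (i).

If $q>3/7$, then $7q/3=1+1/m$. By (32), the sequence $\varepsilon_j^{-1/m}$ has bounded increments, so $\varepsilon\gtrsim t^{-m}$. Letting $s'\to\infty$ in (10) gives the integral bound in (ii).

In the periodic case, (31) holds with $\tau^2=\varepsilon_j$, because $\delta$ is small. By Lemma 2(b), $\tau\le\tau_1(k)$ after a time independent of the solution. From then on,

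$$\varepsilon_j-\varepsilon_{j+P}\gtrsim\varepsilon_j^{7q/3}.$$

This gives $\varepsilon\lesssim t^{-m}$ if $q>3/7$, and geometric decay if $q=3/7$. On each cell, $\dot e=\zeta+O(\tau^{14/3})$ and $u-u^*=y+O(\tau^4)$. Each window $[t,t+2T]$ contains consecutive cells covering a period. So (24) and (27) prove (30), and (iii) for $q=3/7$.

*Case $q<3/7$.* First suppose that, for some $j$,

$$H_j(\tau)\text{ holds},\qquad \tau^{14q/3}\le c_4\,\varepsilon(t_j)^-,\tag{33}$$

where $c_4$ is a small uniform constant. The margin $\varepsilon^-$ is nondecreasing and uniformly bounded. By induction, (24) keeps (23) strict on all later cells, and $H_{j+i}(\rho^i\tau)$ holds up to $\bar t$. The later increments of $\mu$ are bounded by a geometric series, whose sum is at most $1/2$ for small $c_4$.

If $\varepsilon(t_j)\le-1$ for a first index $j$, then $\mu(t_j)\le\kappa^0+2$, and (33) holds with $\tau=\tau_0$. If there is no such index, then $\mu\le\kappa^0+2$ throughout. In both cases $\bar t=\infty$, and Lemma 2(a) gives convergence.

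If $\varepsilon$ is ever negative, (33) holds at a late $t_j$ for a small $\tau$. Convergence is then exponential by (24).

Otherwise $\varepsilon$ decreases to zero, and $H_j(\tau)$ holds at a late $t_j$ for any prescribed small $\tau$. By (10), condition (23) holds on all later cells. Lemma 4 gives $H_i(\tau)$ for all $i\ge j$. In the periodic case it also gives the last two conditions of $H_{j+P}(\rho\tau)$.

Suppose $\varepsilon(t_{j+P})>\rho^2\tau^2$. Then (10) and the choice of $\rho$ give (31), so $c_3\tau^2\gtrsim\tau^{14q/3}$. This is false for small $\tau$, because $14q/3<2$. Hence $H_{j+P}(\rho\tau)$ holds. Iterating and using (24) proves (iii). ∎

**Theorem 2.** Let the graph be acyclic, and let Assumptions 1 and 2 hold for every follower, with periodic signals. Fix a bound $R_0$ on the initial states.

(a) Let $q=3/7$. Choose the parameters of followers $1,\dots,N$ in turn, each with $k$ large enough and $\alpha$ small enough given the earlier choices. Then $\tilde p_i$, $\dot{\tilde p}_i$, $u_i-u_i^*$ and $\kappa_i-\kappa_i^*$ converge to zero exponentially for all $i$, uniformly over the initial states.

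(b) Let $q>3/7$, and tune follower 1 as in Theorem 1. Then $\langle\tilde p_1\rangle_t\asymp t^{-7/(7q-3)}$, however the other followers are tuned.

*Proof:* Follower 1 has $\xi_1=0$ and $e_1=h_1\tilde p_1$, so (b) follows from (30).

For (a), we prove by induction that $\tilde p_i,\dot{\tilde p}_i,\ddot{\tilde p}_i$ decay exponentially and that $\ddot{\tilde p}_i$ is Lipschitz, with constants independent of the solution. If this holds for all earlier followers, then $\xi_i$ satisfies Assumption 3. Its constants do not depend on the parameters of follower $i$.

Theorem 1(iii), (11) and (12) now give exponential decay of $e_i,\dot e_i,\ddot e_i$, $u_i-u_i^*$ and $\varepsilon_i$. Lemma 1 shows that $\ddot e_i$ is Lipschitz. The identities $\tilde p_i=\xi_i+e_i/h_i$ and $\kappa_i-\kappa_i^*=\|\zeta_i\|_1-\varepsilon_i$ complete the proof. ∎

**Remark 2.** The slow rate also occurs on strongly connected graphs. Give all followers the same dynamics, disturbance, offset, controller, initial data and leader weight $b_i=b>0$. On any graph, the solution for one follower, repeated $N$ times, then solves the network equations. So no general theorem for the controller of [1] can guarantee a position error $o(t^{-7/4})$.

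## IV. ILLUSTRATIVE EXAMPLE

Consider a planar unit mass, $\dot v=u$, that listens only to a leader moving along $p_l=(\cos t,\sin t)$. Here $\dot u^*=(\sin t,-\cos t)$, so $\kappa^0=1$, and Assumption 2 holds with $c_*=1/4$. Taking $\alpha=0$ gives $\kappa^*\equiv1$. For large $k$, Theorem 1 gives the following orders.

| $q$ | Deficit | Position error | Velocity error | Input error |
|---|---|---|---|---|
| $1$, the law (1) | $t^{-3/4}$ | $t^{-7/4}$ | $t^{-3/2}$ | $t^{-7/8}$ |
| $1/2$ | $t^{-6}$ | $t^{-14}$ | $t^{-12}$ | $t^{-7}$ |
| $3/7$ | exponential | exponential | exponential | exponential |

In every row $\kappa(t)\to1$. The classical sufficient condition for this example is $\kappa>1+1/k_2$, which the limiting gain does not satisfy.

These laws are asymptotic. Lemma 5 requires the deficit to be small compared with $k^{-2}$, so they may set in late when $k$ is large.

## V. CONCLUSION

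For periodic signals with nondegenerate peaks, diagonal input matrices, high linear gain and slow output-layer learning, the law (1) drives a direct follower of the leader to its critical gain. Its position error then has the exact order $t^{-7/4}$. Changing the adaptation exponent to $3/7$ keeps the limiting gain critical and makes acyclic formations converge exponentially. No exponent in $(3/7,1]$ does so.

The signum gain needs no prior bound, but the thresholds $k_0$ and $\alpha_0$ depend on the plant, the signals and the initial ball. The analysis does not cover coupled input matrices, fast output-layer learning, measurement noise or general graphs with cycles. Exact rates also remain open for quasi-periodic signals, and for downstream followers when $q>3/7$.

## REFERENCES

[1] K. Aryankia and R. R. Selmic, "Formation control of nonlinear multi-agent systems using three-layer neural networks," arXiv:2203.04381, 2022.

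[2] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] P. M. Patre, W. MacKunis, K. Kaiser, and W. E. Dixon, "Asymptotic tracking for uncertain dynamic systems via a multilayer neural network feedforward and RISE feedback control structure," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[5] C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, "Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems," *IEEE Control Syst. Lett.*, vol. 9, 2025; arXiv:2503.14418.

[6] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

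[7] B. Bidikli, E. Tatlicioglu, and E. Zergeroglu, "A self tuning RISE controller formulation," in *Proc. Amer. Control Conf.*, 2014.

[8] Q. Yang, S. Jagannathan, and Y. Sun, "Robust integral of neural network and error sign control of MIMO nonlinear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[9] S. Townley, "Topological aspects of universal adaptive stabilization," *SIAM J. Control Optim.*, vol. 34, 1996.

[10] L. Moreau and E. Sontag, "Balancing at the border of instability," *Phys. Rev. E*, vol. 68, 2003.

[11] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method," *Automatica*, vol. 49, 2013.

[12] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
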